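# When is distributed multiplicative-weight learning no-regret in subnetwork zero-sum games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed multiplicative-weight algorithm of Huang, Lei, Hong, Shanbhag and Chen when both subnetworks run it in a fixed zero-sum finite-strategy game. For non-increasing step-sizes $\alpha(t)\to0$, we prove that the algorithm is no-regret in every game if and only if $\alpha(2t)/\alpha(t)\to1$. Thus every polynomially decaying schedule and every square-summable schedule incurs linear regret in some game, even in self-play between two single agents. The same construction shows that the ergodic average of the iterates need not converge to a point. On the positive side, we bound the regret over time-varying digraphs for games with a unique or a fully mixed Nash equilibrium. Finally, for the step-size $1/\sqrt{t+1}$, we give an interval of games in which a fixed network turns bounded regret into linear regret.

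## I. INTRODUCTION

In a subnetwork zero-sum game, each player is a group of agents who know only their own costs and communicate with their neighbors [2], [3]. Huang et al. [1] introduced regret into this model. They proved that distributed mirror descent with step-size $t^{-\beta}$, $\beta\in(\frac12,1)$, has regret $O(T^\beta)$. For finite-strategy games they chose the entropy regularizer, which gives a distributed form of the multiplicative-weight (MW) algorithm [4], and showed that its ergodic average approaches the set of Nash equilibria (NE).

However, the regret bound of [1] contains the Bregman diameter of the action set, which is infinite for the entropy. The bound therefore does not cover the MW algorithm, although the simulations in [1] display vanishing average regret. Against an adversary, entropic mirror descent with decreasing step-sizes can have linear regret [5], and a modified algorithm avoids this [6]. That lower bound uses a freely chosen sequence of losses. In [1] the game is fixed and the opponent runs the same algorithm, and such self-play can be much more benign than adversarial play [7].

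A related issue is whether the ergodic average has a limit. In Euclidean geometry, averaged projected iterations for monotone operators converge to a single solution [8]. For MW, convergence to the NE set is known [1], [9], while the iterates themselves can diverge [10]. Non-convergent averages have been found for MW in general-sum games [11] and, recently, for fictitious play in zero-sum games [12].

We ask for which step-sizes the MW algorithm of [1] is no-regret in self-play, and whether its ergodic average converges. Our contributions are the following.

- The algorithm is no-regret in all games exactly when the step-size is slowly varying. To our knowledge, linear regret of MW self-play in a fixed zero-sum game was not previously known for any schedule $t^{-\beta}$ with $0<\beta<1$.
- For every non-increasing, vanishing, non-summable schedule, there is a game in which the ergodic average has no limit.
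- The rate $O(T^\beta)$ of [1] does hold for games with a unique or a fully mixed NE.
- Distributing the costs over a fixed network can itself cause linear regret.

The construction uses several known ideas: the Hamiltonian structure of zero-sum learning [13], its energy growth in discrete time [7], [10], its chaotic and piecewise linear regimes [14], [15], the nested-set argument for topological horseshoes [16], and the use of symbolic coding to obtain divergent averages [17].

Section II states the problem, and Section III gives the upper bounds. Section IV contains the counterexample and the characterization. Section V treats the effect of the network, and Section VI concludes. The lemmas are proved in the Appendix.

**Notations.** The probability that a mixed strategy $x$ assigns to action $a$ is $x^{(a)}$. We write $s(T)=\sum_{t<T}\alpha(t)$ and $B(T)=1+\sum_{t<T}\alpha(t)^2$.

## II. PROBLEM FORMULATION AND ALGORITHM

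### A. Problem Formulation

For $l=1,2$, subnetwork $\Sigma_l$ has $n_l$ agents and a finite action set. Agent $i$ of $\Sigma_l$ has a cost $f_{l,i}$ on pure action profiles, extended bilinearly to mixed strategies. The averages $f_l=\frac1{n_l}\sum_i f_{l,i}$ satisfy
$$f_1(x,y)=-f_2(x,y)=x^TAy .$$

**Assumption 1.** The weight matrices $W_l(t)=[w_{l,ij}(t)]$ are doubly stochastic with positive diagonals. Their positive entries are bounded away from zero, and their graphs are uniformly jointly strongly connected. The weights $w_{12,ij}(t)$ with which agent $i$ observes the other subnetwork are nonnegative and sum to one.

Under this assumption there are $\Gamma>0$ and $\theta\in(0,1)$ such that [18], [1, Lemma 3]
$$\big|[W_l(t)\cdots W_l(k)]_{ij}-1/n_l\big|\le\Gamma\theta^{t-k}.\tag{1}$$

**Assumption 2.** The sequence $\alpha(t)$ is positive, non-increasing and tends to zero.

**Definition 1.** The step-size is *slowly varying* if $\alpha(2t)/\alpha(t)\to1$.

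### B. Distributed MW Algorithm

**Algorithm 1** ([1, Algorithm 2]). Every $x_{l,i}(0)$ is uniform. At time $t$, agent $i$ of $\Sigma_l$ forms
$$v_{l,i}(t)=\sum_jw_{l,ij}(t)x_{l,j}(t),\qquad u_{3-l,i}(t)=\sum_jw_{12,ij}(t)x_{3-l,j}(t).$$
It computes its own cost $g^{(a)}_{l,i}(t)$ of each action $a$ against $u_{3-l,i}(t)$ and sets
$$x^{(a)}_{l,i}(t+1)\ \propto\ v^{(a)}_{l,i}(t)\exp\big(-\alpha(t)g^{(a)}_{l,i}(t)\big).$$

Following [1], the regret of $\Sigma_1$ at agent $i$ is
$$R_1^{(i)}(T)=\sum_{t=1}^Tf_1(x_{1,i}(t),u_{2,i}(t))-\min_x\sum_{t=1}^Tf_1(x,u_{2,i}(t)),$$
and $R_2^{(i)}$ is defined symmetrically. The algorithm is *no-regret* in a game if $\limsup_T R_l^{(i)}(T)/T\le0$ for all $l,i$. The *ergodic average* is
$$\hat x_{l,i}(T)=\frac1{s(T)}\sum_{t<T}\alpha(t)x_{l,i}(t).$$

**Remark 1.** Here $\alpha(t)$ multiplies only the newest cost. Our lower bounds do not concern the variant of Hedge in which $\alpha(t)$ multiplies the whole cumulative cost.

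## III. REGRET ANALYSIS

In this section, constants may depend on the local costs, the network and $\alpha(0)$.

### A. Preliminary Analysis

Let $\bar x(t)$ and $\bar y(t)$ be the means of the agents' strategies in $\Sigma_1$ and $\Sigma_2$. For an action $a$ of $\Sigma_1$, put
$$\ell_a(t)=-\log\bar x^{(a)}(t),\qquad \rho_a(t)=\bar x(t)^TA\bar y(t)-(A\bar y(t))_a .$$
For an action $a$ of $\Sigma_2$, put $\ell_a=-\log\bar y^{(a)}$ and $\rho_a=(A^T\bar x)_a-\bar x^TA\bar y$. Probabilities can become exponentially small, so we need a consensus estimate in relative error.

**Lemma 1.** Under Assumptions 1–2, there is a sequence $d(t)\ge\alpha(t)$ with $\sum_{t<T}d(t)=O(s(T))$ and $\sum_{t<T}\alpha(t)d(t)=O(B(T))$ such that
$$\ell_a(t)-\ell_a(t+1)=\alpha(t)\big[\rho_a(t)+O(d(t))\big],\tag{2}$$
$$R_l^{(i)}(T)=\max_a\sum_{t<T}\rho_a(t)+O(1+s(T)),\tag{3}$$
where the maximum is over the actions of $\Sigma_l$.

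### B. Regret Bound

**Theorem 1.** Under Assumptions 1–2, every game satisfies
$$R_l^{(i)}(T)\le C\,\frac{B(T)}{\alpha(T)}+C\Big(\frac{s(T)}{\alpha(T)}-T\Big).\tag{4}$$
The second term can be omitted if the game has a fully mixed NE or a unique NE.

*Proof.* Put $G=B(T)/\alpha(T)$ and note that $s(T)\le G$. By (2) and $\ell_a\ge0$, we have $\sum_{t<T}\alpha(t)\rho_a(t)\le CB(T)$. Moreover,
$$\sum_{t<T}\rho_a(t)=\frac1{\alpha(T)}\sum_{t<T}\alpha(t)\rho_a(t)-\sum_{t<T}\Big(\frac{\alpha(t)}{\alpha(T)}-1\Big)\rho_a(t).$$
Since $\rho_a$ is bounded, (3) gives (4).

Let $(x^*,y^*)$ be a NE and set $\Delta(t)=\bar x(t)^TAy^*-x^{*T}A\bar y(t)\ge0$. Let $L(t)$ be the sum of the $\ell_a(t)$ over both action sets, weighted by the equilibrium probabilities. Summing (2) gives
$$L(T)+\sum_{t<T}\alpha(t)\Delta(t)\le CB(T).\tag{5}$$
Hence every action in the support of $x^*$ or $y^*$ satisfies $0\le\ell_a(t)\le CB(T)$ for $t\le T$. Dividing (2) by $\alpha(t)$ and summing by parts, we obtain for these actions
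$$\Big|\sum_{t<T}\rho_a(t)\Big|\le CG.\tag{6}$$
This settles the fully mixed case.

Now suppose that the NE is unique. Every matrix game has a NE in which all pure best responses have positive probability [19], so $(x^*,y^*)$ has this property. Thus $\Delta(t)$ is at least a positive constant times the mass of $\bar y(t)$ outside $\operatorname{supp}y^*$. By (5) and (6), the average $\tilde y=\frac1T\sum_{t<T}\bar y(t)$ satisfies the linear system
$$\textstyle\sum_ay^{(a)}=1,\qquad y=0\text{ outside }\operatorname{supp}y^*,\qquad Ay\text{ is constant on }\operatorname{supp}x^*$$
up to an error $O(G/T)$.

The only solution of this system is $y^*$. Indeed, for any solution $y$ the constant equals $x^{*T}Ay$, which is the value of the game, so $y^*+h(y-y^*)$ is optimal for small $h$. Therefore $\tilde y=y^*+O(G/T)$. For any action $a$ of $\Sigma_1$ and any $b\in\operatorname{supp}x^*$,
$$\sum_{t<T}(\rho_a-\rho_b)(t)=T\big[(A\tilde y)_b-(A\tilde y)_a\big]\le CG .$$
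Together with (3) and (6), this bounds $R_1^{(i)}$. The argument for $\Sigma_2$ is the same. ∎

**Corollary 1.** Let Assumptions 1–2 hold.

(i) If $\alpha$ is slowly varying, Algorithm 1 is no-regret in every game.

(ii) Let $\alpha(t)=(t+1)^{-\beta}$ with $0<\beta<1$, and let the game have a unique or a fully mixed NE. Then the regret is at most $O(T^{\max\{\beta,1-\beta\}})$ for $\beta\ne\frac12$, and at most $O(\sqrt T\log T)$ for $\beta=\frac12$.

Part (ii) is immediate. For (i), Karamata's theorem [20] states that a monotone slowly varying sequence $c(t)$ satisfies $\sum_{t<T}c(t)\sim Tc(T)\to\infty$. Applied to $\alpha$ and $\alpha^2$, it shows that both terms of (4) are $o(T)$.

## IV. LINEAR REGRET AND NON-CONVERGENCE

In this section, all agents of a subnetwork have the same cost. They then hold the same strategy on every network, and we denote the two strategies by $x(t)$ and $y(t)$. We assume $\sum_t\alpha(t)=\infty$. By rescaling the costs, we may also assume $\alpha(0)\le1$.

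### A. The Game

The rows are the pairs $(i,j)\in\{\pm1\}^2$, and the columns are labelled $0,+,-,*$. Row $(i,j)$ of $A_\varepsilon$ is
$$\big(\,i,\quad -i+\varepsilon j,\quad -i-\varepsilon j,\quad ij\,\big).\tag{7}$$
The value is $0$. A row strategy is optimal if and only if $\mathbb E_x i=\mathbb E_xj=0$ and $\mathbb E_x\,ij\le0$. The unique optimal column strategy is $(\frac12,\frac14,\frac14,0)$.

The iterates can be written as
$$x(i,j)\propto e^{iP+\varepsilon jp+ijr},\qquad (y_0,y_+,y_-,y_*)\propto\big(e^{Q},e^{-Q+\varepsilon q},e^{-Q-\varepsilon q},e^z\big).$$
We place iterate $t$ at time $s(t)$ and interpolate the six coordinates linearly. The algorithm is then exactly
$$\begin{aligned}P'&=-(y_0-y_+-y_-),& p'&=-(y_+-y_-),& r'&=-y_*,\\ Q'&=\mathbb E_xi,& q'&=\mathbb E_xj,& z'&=\mathbb E_x\,ij,\end{aligned}\tag{8}$$
with right-hand sides evaluated at the latest grid point. All six coordinates are $1$-Lipschitz. Let $\hat\alpha(s)$ be the step-size in force at time $s$. Then $\mathcal T(s)=\int_0^s1/\hat\alpha$ counts rounds, that is, $\mathcal T(s(t))=t$.

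The pair $(P,Q)$ will cycle as in matching pennies. While $Q>0$, the coordinate $p$ is nearly frozen, and its sign has a large effect on $q$. While $Q<0$, the pair $(p,q)$ rotates. This sensitivity lets the single number $\varepsilon$ decide, in every cycle, whether the almost unused column $*$ is good or bad.

Let $\eta$ be the reciprocal of a large integer, let $\delta=\sqrt\eta$, and let $\varepsilon\in[\eta,2\eta]$. Let $E_0$ be sufficiently large in terms of $\eta$ and $\alpha$; in particular, $\hat\alpha(E_0)\le\eta$. In this section and in the proofs of its lemmas, $O(\cdot)$ hides absolute constants. We start from
$$P=-E_0,\qquad \varepsilon p=\eta E_0,\qquad Q=q=r=0,\qquad z=z_0\le-E_0^2,\tag{9}$$
where $\eta E_0$ and $z_0$ are integer multiples of $\log2$.

The initial weights are powers of two and do not depend on $\varepsilon$. Replace each action by a number of identical copies proportional to its weight. The uniform start in this larger game reproduces (8)–(9) and gives the same regrets, so it suffices to study (8)–(9).

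Temporarily, replace $e^z$ by $\exp\min\{z,-E_0-\delta s\}$ in the definition of $y$. We will verify that this cutoff is never active on the trajectory that we select. The cutoff ensures
$$y_*\le\eta,\qquad |r|\le\int_0^\infty y_*\,ds\le\eta .\tag{10}$$
Put $\tilde Q=Q-\frac12\log(2\cosh\varepsilon q)$ and $m=1/(1+e^{2\tilde Q})$. Then (8) gives
$$\begin{aligned}P'&=-(1-y_*)\tanh\tilde Q,& Q'&=\tanh P+O(\eta),\\ p'&=-(1-y_*)\,m\tanh\varepsilon q,& q'&=\tanh\varepsilon p+O(\eta),\\ z'&=Q'\tanh\varepsilon p+O(\eta).\end{aligned}\tag{11}$$

### B. Preliminary Analysis

Let $\Phi_h$ be the flow of $f'=-\operatorname{sgn}g$, $g'=\operatorname{sgn}f$ on $\mathbb R^2\setminus\{0\}$. It traverses the curve $|f|+|g|=\rho$ with period $4\rho$.

**Lemma 2.** Let $K$ be an absolute constant. Let $f,g$ be $1$-Lipschitz on $[0,D]$, where $D\le3E$ and $|f(0)|+|g(0)|\in[E/5,2E]$. Suppose that $|g'-\operatorname{sgn}f|\le K\eta$ whenever $|f|\ge K\eta E$, and that $|f'+\operatorname{sgn}g|\le K\eta$ whenever $|g|\ge K\eta E$. Then, for small $\eta$,
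$$(f,g)(h)=\Phi_h(f(0),g(0))+O(\eta E).$$
On this range of radii and times, $\Phi_h$ is $O(1)$-Lipschitz.

The next lemma shows that any sequence of choices can be encoded in $\varepsilon$.

**Lemma 3.** For every sequence $\omega_1,\omega_2,\ldots\in\{\pm1\}$, there is $\varepsilon\in[\eta,2\eta]$ with the following properties. The positive zeros of $Q$ form a sequence $\tau_1<\tau_1'<\tau_2<\tau_2'<\cdots$ with $\tau_1=2E_0(1+O(\eta))$. For $k\ge1$, the numbers $E_k=P(\tau_k)$ satisfy $E_k\ge E_0/2$, $E_k=E_{k-1}(1+O(\eta))$ and
$$\tau_{k+1}-\tau_k=4E_k(1+O(\eta)),\tag{12}$$
$$z(\tau_{k+1})-z(\tau_k)=2\omega_kE_k+O(\delta E_k),\tag{13}$$
$$|q(\tau_k)|\ge E_k/3,\qquad |q(\tau_k')|\ge E_k/3 .\tag{14}$$

The signs must be chosen before $\varepsilon$ is known, so we also need to predict when each cycle occurs. Define
$$\bar E(s)=\Big(E_0^2+2\int_0^s\hat\alpha\Big)^{1/2},\qquad N(s)=\int_0^s\frac1{4\bar E},\qquad\bar\tau_k=N^{-1}(k).$$
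These quantities depend only on $\alpha$ and $E_0$. Since $\bar E(s)\le E_0+\sqrt{2s}$, every $\bar\tau_k$ is finite.

**Lemma 4.** The trajectory in Lemma 3 satisfies $E_k=(1+O(\delta))\bar E(\tau_k)$. For $k\ge1/\delta$, both $\tau_k$ and $\bar\tau_{k+1}$ equal $(1+O(\delta))\bar\tau_k$.

### C. Main Results

**Theorem 2.** Let Assumptions 1–2 hold and let $\sum_t\alpha(t)=\infty$. There is a finite game, with identical costs within each subnetwork, in which Algorithm 1 behaves as follows.

(i) The ergodic average $\hat x_{1,i}(T)$ does not converge.

(ii) If $\alpha$ is not slowly varying, then $\limsup_T\big(R_1^{(i)}(T)+R_2^{(j)}(T)\big)/T>0$ for all $i,j$.

*Proof.* **Step 1: choice of the signs.** Suppose that $\alpha$ is not slowly varying. Then for some $\lambda<1$ we have $\alpha(2T)\le\lambda\alpha(T)$ for infinitely many $T$. For such $T$, the number $S=s(2T)$ is at least $(1+1/\lambda)T\alpha(2T)$. Hence
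$$\mathcal T((2-4\kappa)S)\ge2T+\frac{(1-4\kappa)S}{\alpha(2T)}\ge(2+\kappa)\mathcal T(S),\tag{15}$$
provided $\kappa\in(0,\frac1{10}]$ is small in terms of $\lambda$. If $\alpha$ is slowly varying, take $\kappa=\frac1{10}$ and disregard (15).

Choose $\eta$ so that $\delta/\kappa$ is sufficiently small, and then choose $E_0$. Choose numbers $S_n$ satisfying (15), with $S_{n+1}\ge S_n/\delta$ and $N(S_1/2)\ge2/\delta$. Set
$$\omega_k=\begin{cases}+1&\text{if }\bar\tau_k\in[(1-\kappa)S_n,(2-3\kappa)S_n]\text{ for some }n,\\-1&\text{otherwise,}\end{cases}$$
and take $\varepsilon$ from Lemma 3. By Lemma 4, the $n$th run of cycles with $\omega_k=+1$ occupies an interval $[c_n,c_n']$ with
$$c_n=(1-\kappa+O(\delta))S_n,\qquad c_n'=(2-3\kappa+O(\delta))S_n .\tag{16}$$

**Step 2: removal of the cutoff.** On $[\tau_1,\infty)$, let $\tilde z$ interpolate $z$ linearly between the times $\tau_k$. By (12) and (13), its slope on cycle $k$ is $\omega_k/2+O(\delta)$. By Lemma 4,
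$$|z-\tilde z|(s)=O(\bar E(s))=O(E_0+\delta s).$$
Let $\mu(s)$ be the length of $[0,s]\cap\bigcup_n[c_n,c_n']$. Then
$$z(s)-z_0=\mu(s)-s/2+O(\delta s+E_0).\tag{17}$$
By (16) and the spacing of the $S_n$,
$$\frac{\mu(s)}s\le\frac{1-2\kappa}{2-3\kappa}+O(\delta)\le\frac12-\frac\kappa4+O(\delta).$$
Since $z_0\le-E_0^2$, it follows that $z(s)\le-E_0-\delta s$ for all $s$. Thus the cutoff is inactive, and our trajectory is that of Algorithm 1.

**Step 3: the ergodic average.** By (8), the expectation of $ij$ under $\hat x_{1,i}(T)$ is $(z(s)-z_0)/s$ at $s=s(T)$. By (17), for large $n$ this equals $-\frac12+O(\delta)$ at grid points next to $c_n$. At grid points next to $c_n'$, it is at least $-\frac\kappa2-O(\delta)$. This proves (i).

**Step 4: the regret.** Suppose that (15) holds but the conclusion of (ii) fails. The sum of the two regrets, divided by $T$, is the duality gap of the unweighted averages of $x(t)$ and $y(t)$. This gap therefore tends to zero, and the averages approach the sets of optimal strategies. In particular,
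$$\limsup_T\frac1T\sum_{t<T}\mathbb E_{x(t)}\,ij\le0,\qquad\frac1T\sum_{t<T}y_0(t)\to\frac12.\tag{18}$$

By (14), $\tilde Q(\tau_k)\le-\eta E_k/6$. Hence $y_0\le\frac14$ at all grid points of $[\tau_k,\tau_k+\eta E_k/20]$. These form a block of at least $\eta E_k/(20\hat\alpha(\tau_k))-1$ consecutive rounds, beginning at round $\lceil\mathcal T(\tau_k)\rceil$. The second relation in (18) therefore forces
$$E_k/\hat\alpha(\tau_k)=o(\mathcal T(\tau_k)).\tag{19}$$

Let $T_n=\lfloor\mathcal T(c_n')\rfloor$. Up to an error bounded in $n$,
$$\sum_{t<T_n}\mathbb E_{x(t)}\,ij=\int_{\tau_1}^{c_n'}\frac{dz}{\hat\alpha}.$$
The function $1/\hat\alpha$ is non-decreasing, and $z-\tilde z$ vanishes at both endpoints. Integration by parts shows that replacing $z$ by $\tilde z$ changes the integral by $O(\bar E(c_n')/\hat\alpha(c_n'))$. This is $o(T_n)$ by Lemma 4 and (19).

The slope of $\tilde z$ is at least $-\frac12-O(\delta)$ everywhere and equals $\frac12+O(\delta)$ on $[c_n,c_n']$. Also, (15) and (16) give $\mathcal T(c_n')\ge(2+\kappa)\mathcal T(c_n)$. Consequently,
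$$\sum_{t<T_n}\mathbb E_{x(t)}\,ij\ \ge\ \tfrac12\mathcal T(c_n')-\mathcal T(c_n)-O(\delta T_n)-o(T_n)\ \ge\ \Big(\frac\kappa5-O(\delta)-o(1)\Big)T_n .$$
This contradicts (18) and proves (ii). ∎

**Corollary 2.** Under Assumptions 1–2, Algorithm 1 is no-regret in every subnetwork zero-sum finite-strategy game if and only if $\alpha(2t)/\alpha(t)\to1$.

Sufficiency is Corollary 1(i). Necessity follows from Theorem 2 when $\sum_t\alpha(t)=\infty$. When $\sum_t\alpha(t)<\infty$, give $\Sigma_1$ two actions with constant costs $0$ and $1$. The worse action keeps a probability bounded away from zero, so the regret is linear.

**Remark 2.** A slowly varying sequence is never square-summable. Hence no step-size allowed by the convergence theorems of [1] makes the MW algorithm no-regret in all games. Unlike the lower bound in [5], this requires no adversary. Theorem 2(i) also shows that convergence to the NE set in [1, Theorem 5] cannot be strengthened to convergence to a point.

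## V. LINEAR REGRET CAUSED BY THE NETWORK

Theorem 2 uses a specially selected $\varepsilon$. With different local costs, linear regret can occur throughout an interval of payoffs.

Give each subnetwork two agents, labelled $k=\pm1$, with all internal weights equal to $\frac12$. Each agent observes only the opposing agent with the same label. The actions of $\Sigma_1$ are $(i,p,e)\in\{\pm1\}^2\times\{0,1\}$, and those of $\Sigma_2$ are $(j,q)\in\{\pm1\}^2$. In forming these products, list the value $p=1$ twice and the value $e=0$ a total of $M$ times. For a parameter $c$, set
$$U=e(c+q),\qquad f_{1,k}=U-ki+kjpq,\qquad f_{2,k}=-U-kj-kipq.\tag{20}$$
Then $f_1=U=-f_2$.

**Theorem 3.** Let $\alpha(t)=(t+1)^{-1/2}$. There are a non-degenerate interval $J\subset(0,1)$ and $\nu>0$ such that, for all $c\in J$ and all sufficiently large $M$, the game (20) has $\limsup_TR_1^{(k)}(T)/T\ge\nu$. If the local costs are replaced by their averages $\pm U$, the regrets of both subnetworks are bounded.

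*Proof.* Let $h(0)=0$, $h(t)=\tanh\alpha(t-1)$ and $\gamma(t)=\alpha(t)h(t)$, so that $\gamma(t)=1/t+O(1/t^2)$. We claim that all strategies are product distributions. For agents labelled $k$, the components $i$ and $j$ have mean $kh(t)$. The remaining means $\mathbb Ep=\tanh\xi$, $\mathbb Eq=\tanh\zeta$ and $\mathbb Ee=\pi$ do not depend on $k$.

Indeed, averaging resets the means of $i$ and $j$ to zero and preserves the product form. The cost vectors of the agents labelled $k$ are
$$e(c+\tanh\zeta)-ki+hp\tanh\zeta\qquad\text{and}\qquad-\pi(c+q)-kj-hq\tanh\xi .$$
Both are additive over the components. This proves the claim by induction and gives the exact recursion
$$\xi(t+1)=\xi-\gamma\tanh\zeta,\qquad\zeta(t+1)=\zeta+\gamma\tanh\xi+\alpha\pi,\tag{21}$$
$$\frac{\pi(T)}{1-\pi(T)}=\frac1M\exp\Big(-\sum_{t<T}\alpha(t)(c+\tanh\zeta(t))\Big),\tag{22}$$
with $\xi(0)=\frac12\log2$ and $\zeta(0)=0$.

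First omit the term $\alpha\pi$ from (21). Then the convex function $F=\log\cosh\xi+\log\cosh\zeta$ has nonnegative increments of size $O(\gamma^2)$, so it converges to some $F_\infty>0$. The level set $F=F_\infty$ is a periodic orbit of $\dot\xi=-\tanh\zeta$, $\dot\zeta=\tanh\xi$. Along this orbit, $Y(\tau)=\tanh\zeta(\tau)$ is non-constant and has mean zero. Define
$$Y_a(\tau)=a\int_0^\infty \exp(-ab)\,Y(\tau-b)\,db,\qquad D_a=-\min Y_a .$$
Direct integration gives $Y_{1/2}=\frac12Y_1+\frac12(Y_1)_{1/2}$. Since $Y_1$ is non-constant and periodic, $0\le D_{1/2}<D_1<1$. Take
$$\nu=(D_1-D_{1/2})/5,\qquad J=[D_{1/2}+2\nu,\ D_1-2\nu].$$

Now restore the term $\alpha\pi$. There are $\mu>0$ and $T_0$, independent of $c$ and $M$, such that $T\ge T_0$ and $\sum_{t<T}\alpha\pi\le\mu$ imply
$$\frac1{2\sqrt T}\sum_{t<T}\alpha(t)\tanh\zeta(t)\ge-D_{1/2}-\nu .\tag{23}$$
To see this, fix a large $K$. The rounds before $T/K$ contribute at most $O(K^{-1/2})$. By continuity on an initial segment, and because later increments of $F$ are $O(\gamma^2+\alpha\pi)$, the function $F$ is arbitrarily close to $F_\infty$ on $[T/K,T]$ once $\mu$ is small and $T_0$ is large. On this window, (21) is an Euler scheme in the time $\log t$, with total perturbation at most $\mu$. By Gronwall's inequality, $\tanh\zeta(t)$ is uniformly close to $Y(\tau+\log(t/T))$ for some $\tau$. Thus the left side of (23) is within $\nu$ of $Y_{1/2}(\tau)$.

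As long as $\sum_{t<T}\alpha\pi\le\mu$, relations (22) and (23) give $\pi(T)\le CM^{-1}\exp(-2\nu\sqrt T)$, with $C$ independent of $M$ and $c\in J$. For large $M$, induction shows that both bounds hold for all $T$.

Apply the same approximation to unweighted sums, on a window lengthened by one period in $\log t$, decreasing $\mu$ if necessary. It shows that $\frac1T\sum_{t<T}\tanh\zeta(t)\le-D_1+\nu$ for infinitely many $T$. For these $T$, comparison with an action having $e=1$ gives
$$R_1^{(k)}(T)\ge\sum_{t=1}^T(\pi(t)-1)(c+\tanh\zeta(t))\ge\nu T-O(1).$$

With the averaged costs, (21) holds with $\gamma=0$. Then $\zeta\ge0$, so $\sum_t\pi(t)<\infty$ by (22). Both regrets lie between $0$ and $2\sum_t\pi(t)$. ∎

**Remark 3.** In (20), the terms $pq$ and $-pq$ may be replaced by the cost matrices of any bimatrix game. With $U=0$, the agents then perform MW exactly in that game, with step-size $\gamma(t)$, although the global costs vanish identically.

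## VI. CONCLUSION

Among non-increasing vanishing step-sizes, the slowly varying ones are exactly those that make the distributed MW algorithm no-regret in all zero-sum finite-strategy games. Schedules $t^{-\beta}$ with $0<\beta<1$ remain no-regret when the NE is unique or some NE is fully mixed. The ergodic average may fail to converge under every non-summable schedule in this class.

Our $4\times4$ example needs either a non-uniform start or many copies of each action. We do not know whether, under square-summable and non-summable step-sizes, the ergodic average can diverge for a set of initial strategies of positive measure.

## APPENDIX

*Proof of Lemma 1.* Fix an action of $\Sigma_l$, and let $\chi(t)\in\mathbb R^{n_l}$ list the probabilities that the agents assign to it. Put $\varrho(t)=\max\chi(t)/\min\chi(t)-1$. By (1), there is $b$ such that every product $\Pi$ of $b$ consecutive weight matrices has entries at least $1/(2n_l)$.

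Each MW update multiplies a probability by $e^{O(\alpha(t))}$, so $\chi(t+b)=e^{O(\alpha(t))}\Pi\chi(t)$ entrywise. If $\bar\chi$ is the mean of $\chi$, the entries of $\Pi\chi$ lie between $(\bar\chi+\min\chi)/2$ and $(\bar\chi+\max\chi)/2$. Their ratios are thus at most $1+\min\{\varrho/2,n_l\}$, and
$$\varrho(t+b)\le\varrho(t)/2+C\alpha(t).$$
Using one $b$ for both subnetworks, we obtain $\varrho(t)=O(d(t))$ with $d(t)=\sum_{k\le t}2^{-(t-k)/b}\alpha(k)$. The two summation bounds follow by exchanging the sums and using the monotonicity of $\alpha$. All local strategies and estimates are within $O(d(t))$ of the corresponding means, which gives (3).

For (2), expand the update:
$$\bar x^{(a)}(t+1)=\frac1{n_1}\sum_iv_{1,i}^{(a)}\Big[1+\alpha\big(\langle v_{1,i},g_{1,i}\rangle-g_{1,i}^{(a)}\big)+O(\alpha^2)\Big].$$
The numbers $v^{(a)}_{1,i}=\bar x^{(a)}(1+O(d))$ have mean exactly $\bar x^{(a)}$, and $g_{1,i}^{(a)}=f_{1,i}(a,\bar y)+O(d)$. Hence
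$$\bar x^{(a)}(t+1)/\bar x^{(a)}(t)=1+\alpha\rho_a+O(\alpha d).$$
This ratio is bounded away from zero, so taking logarithms proves (2). The proof for $\Sigma_2$ is identical. ∎

*Proof of Lemma 2.* Use the coordinates $\rho=|f|+|g|$ and $\varphi\in\mathbb R/4\mathbb Z$, where $\varphi$ increases linearly by one along each side of a level curve of $\rho$. The flow is $\rho'=0$, $\varphi'=1/\rho$. The coordinates $(\rho,E\varphi)$ are uniformly bi-Lipschitz on $E/10\le\rho\le3E$, which proves the last assertion.

While the path is in this annulus, it crosses each of the strips $|f|\le K\eta E$ and $|g|\le K\eta E$ in the direction of the flow, at speed at least $\frac12$. Successive crossings are at least $E/20$ apart. The total time spent in the strips is therefore $O(\eta E)$.

Outside the strips, $\rho'=O(\eta)$ and $\varphi'=1/\rho+O(\eta/E)$. Inside them, $\rho'=O(1)$ and $\varphi'=O(1/E)$. Thus $\rho$ changes by $O(\eta E)$, the path stays in the annulus, and $\varphi(h)=\varphi(0)+h/\rho(0)+O(\eta)$. ∎

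*Proof of Lemma 3.* Evaluation at the latest grid point shifts each coordinate by at most one, which is negligible compared with $\eta E_0$.

**Half-cycles.** Suppose that at some time $Q=0$, $|P|=E\ge E_0/3$ and $|p|,|q|\le4E$. During the next $3E$ time units, $0\le Q-\tilde Q\le8\eta E$. By (11), Lemma 2 applies to $(P,Q)$. The next zero of $Q$ occurs after time $2E+O(\eta E)$. At that time, $P$ has the opposite sign and $|P|=E(1+O(\eta))$.

Since $Q$ is strictly monotone near both zeros, the second zero depends continuously on $\varepsilon$ whenever the first does. After removing end pieces of length $O(\eta E)$ from the half-cycle, we have $|Q|\ge10\eta E$ on the remainder, which we call the *core*.

If $Q>0$, then $m\le e^{-2\eta E}$ on the core, so $p$ has total variation at most one there. Thus $\tanh\varepsilon p=\sigma+O(\eta)$ on the core, for a constant $\sigma\in[-1,1]$. Since $\int Q'=0$ over the half-cycle, (11) gives the increments
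$$\Delta p=O(\eta E),\qquad\Delta q=2\sigma E+O(\eta E),\qquad\Delta z=O(\eta E).\tag{24}$$
If initially $p=\pm\delta E$, then $\sigma=\pm1+O(\eta)$.

If $Q<0$, then $m=1-O(\eta)$ on the core. Since $\eta^2E$ is large, Lemma 2 applies to $(p,q)$, provided initially $|p|+|q|\in[E/4,3E/2]$. Measuring $h$ from the start of the half-cycle, we obtain
$$(p,q)(h)=\Phi_h\big((p,q)(0)\big)+O(\eta E).\tag{25}$$

**Energy.** Define the convex function
$$H=\log\sum_{i,j}e^{iP+\varepsilon jp+ijr}+\log\big(e^Q+2e^{-Q}\cosh\varepsilon q\big).$$
By (8), its right derivative along the path at each grid point is $O(y_*)$, because all other terms cancel. Convexity and (10) give $H(s)\ge H(0)-O(\eta)$. At both ends of a half-cycle as above, $H=|P|(1+O(\eta))$. Hence $|P|\ge E_0/2$ at every zero of $Q$ that we construct.

**Nested intervals.** We construct nested closed intervals $I_k\subset[\eta,2\eta]$ on which $\tau_k$ is continuous and
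$$p(\tau_k)/E_k\text{ has range exactly }[-\delta,\delta],\qquad E_k/3\le|q(\tau_k)|\le E_k.\tag{26}$$
We use the fact that a continuous function whose range contains a closed interval maps some closed subinterval onto it.

At time zero, $(p,q)=E_0(\rho,0)$, where $\rho=\eta/\varepsilon$ ranges over $[\frac12,1]$. By (25),
$$(p,q)(\tau_1)/E_1=\big(2-3\rho,\ |2-3\rho|-\rho\big)+O(\eta).$$
The first component covers $[-\delta,\delta]$, and when it lies in that interval the second is $-\frac23+O(\delta)$. This gives $I_1$.

Given $I_k$, relations (24) and (26) show that $q(\tau_k')/E_k$ covers $[-\frac35,\frac35]$. Restrict to a subinterval on which $\rho:=\omega_kq(\tau_k')/E_k$ has range $[\frac25,\frac35]$. There $p(\tau_k')=O(\delta E_k)$, so (25) yields
$$(p,q)(\tau_{k+1})/E_{k+1}=\omega_k\big(4\rho-2,\ \rho-|4\rho-2|\big)+O(\delta).$$
The first component covers $[-\delta,\delta]$. Choose $I_{k+1}$ to be mapped onto this interval. On $I_{k+1}$ we have $\rho=\frac12+O(\delta)$ and $q(\tau_{k+1})/E_{k+1}=\omega_k/2+O(\delta)$. Thus (26) holds again with the same constants, and so do (12) and (14).

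On $I_{k+1}$, the pair $(p,q)$ makes one turn during $[\tau_k',\tau_{k+1}]$, up to a timing error $O(\delta E_k)$. Outside a set of length $O(\delta E_k)$, the pair $(Q',\tanh\varepsilon p)$ is within $O(\eta)$ of $(-1,-\omega_k)$ on the first half of this interval, and of $(1,\omega_k)$ on the second. Integrating $z'$ and using (24) gives (13). Any $\varepsilon\in\bigcap_kI_k$ has the required properties. ∎

*Proof of Lemma 4.* We compute the growth of $H$. Within a step, its second derivative along the path is
$$V=\operatorname{Var}\big(iP'+\varepsilon jp'+ijr'\big)+\operatorname{Var}\big(Q'(1,-1,-1)+\varepsilon q'(0,1,-1)\big).$$
The variances are taken under the two distributions defined by the sums in $H$ at the interpolated point. Their probabilities, and hence $V$, change by a factor $e^{O(\alpha)}$ within a step of length $\alpha$. Such a step therefore changes $H$ by $O(\alpha y_*)+\frac\alpha2(1+O(\alpha))\int V$. Since $\hat\alpha\le\eta$ after $\tau_1$,
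$$H(\tau_k)=H(\tau_1)+\frac{1+O(\eta)}2\int_{\tau_1}^{\tau_k}\hat\alpha V\,ds+O(1).\tag{27}$$

We claim that $\int V=8+O(\delta)$ over each cycle $[\tau_k,\tau_{k+1}]$. Keeping only $P'$ and $Q'$ in the variances gives
$$V_0=(1+O(\eta))P'^2\operatorname{sech}^2P+Q'^2\operatorname{sech}^2\tilde Q .$$
In each cycle, $P$ crosses $[-E_k/2,E_k/2]$ twice, at speed $1+O(\eta)$. By (14), $|q|\ge E_k/4$ on the end pieces. Hence $\tilde Q$ crosses $[-\eta E_k/8,\eta E_k/8]$ exactly twice, at speed $1+O(\eta)$, once in each end piece of $[\tau_k,\tau_k']$. Each of the four crossings contributes $2+O(\eta)$, and the remaining contribution is exponentially small. Thus $\int V_0=8+O(\eta)$.

Keeping only the other terms in the variances gives
$$V_1\le C\big(\varepsilon^2p'^2\operatorname{sech}^2\varepsilon p+y_*\big)+\varepsilon^2\big(\tfrac14\operatorname{sech}^2\tilde Q+m^2\operatorname{sech}^2\varepsilon q\big).$$
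On the core with $Q>0$, both $p'$ and $m$ are exponentially small. On the rest of the cycle, $q$ crosses $[-E_k/10,E_k/10]$ a bounded number of times, at speed at least $\frac12$. The last term therefore integrates to $O(\varepsilon)$.

Since $p'$ has the sign of $-q$ at the latest grid point, $p$ has a bounded number of monotone pieces on that part of the cycle. The first term integrates to at most $C\varepsilon$ times the variation of $\tanh\varepsilon p$, which is again $O(\varepsilon)$. With (10), we get $\int V_1=O(\eta)$. The Cauchy–Schwarz inequality bounds the cross terms by $O(\sqrt\eta)$, proving the claim.

Put $F_k=E_0+4\sum_{j=1}^{k-1}\hat\alpha(\tau_j)$. The claim, (27) and the monotonicity of $\hat\alpha$ give $E_k=(1+O(\delta))F_k$. By (12),
$$F_{k+1}^2-F_k^2=(2+O(\delta))\,\hat\alpha(\tau_k)(\tau_{k+1}-\tau_k).$$
Consecutive cycles have lengths in ratio $1+O(\eta)$. Thus $\hat\alpha(\tau_k)(\tau_{k+1}-\tau_k)$ is at least the integral of $\hat\alpha$ over cycle $k$. For $k\ge2$, it is at most $1+O(\eta)$ times the integral over cycle $k-1$. Summing gives
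$$F_k^2=E_0^2+(2+O(\delta))\int_0^{\tau_k}\hat\alpha+O(E_0),$$
and hence $E_k=(1+O(\delta))\bar E(\tau_k)$.

Since $\bar E'\le1/\bar E$, the function $\bar E$ changes by $O(1)$ during a cycle. Therefore $N(\tau_{k+1})-N(\tau_k)=1+O(\delta)$, and $N(\tau_k)=(1+O(\delta))k$ for $k\ge1/\delta$.

Finally, concavity of $\bar E^2$ gives $\bar E(h)\ge\sqrt{h/s}\,\bar E(s)$ for $h\le s$. Hence $N(s)\le2sN'(s)$, and
$$|\log(s_2/s_1)|\le2\,\big|\log\big(N(s_2)/N(s_1)\big)\big|.$$
Applying this to $(\bar\tau_k,\tau_k)$ and to $(\bar\tau_k,\bar\tau_{k+1})$ completes the proof. ∎
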